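\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sequential Learning Can Take Exponential Time\\ in Over-Parameterized Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gradient descent on an over-parameterized matrix factorization tends to learn the components of its target one after the other. When the data commute, this takes polynomial time. Since the landscape has no spurious local minimum in general, commutativity may look like a technical assumption. We show that it is not. We construct noiseless, strongly convex least-squares problems over $d\times d$ matrices, with polynomial condition number, on which gradient descent on $UU^\top$ needs at least $d^d$ iterations to reach relative error $1/2$. The bound holds for every width, from identity or Gaussian initializations of any scale up to one, and for every step size up to the stability threshold. It persists under inverse-polynomial perturbations of the data and under minibatch noise. We deduce that the standard algorithm for matrix completion, gradient descent on a two-layer linear network with weight decay, can need $\exp(n^{\Omega(1)})$ iterations on $n\times n$ matrices, however wide the network is.
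\end{abstract}

\section{Introduction}

Over-parameterized models are trained by gradient descent on non-convex objectives. Linear networks are the simplest case in which one can ask what this algorithm finds, and how long it takes. \citet{gidel} answered both questions for a two-layer linear network under a commutativity assumption. From an aligned initialization of size $e^{-\delta}$ and with step size $\eta$, the components of the data are learned sequentially, a component of strength $\sigma_i$ after about $\delta/(\eta\sigma_i)$ iterations. The gradual increase of the rank regularizes the model, at a polynomial cost in time.

Much of the later work tries to remove commutativity, and there are good reasons to hope that this is possible. For a convex loss, a wide enough factorization has no spurious local minimum, and gradient descent avoids strict saddle points almost surely. Sequential learning has also been established for several classes of non-commuting data. However, the results that allow \emph{general} data are asymptotic. They do not say whether gradient descent on a factorized convex problem is an efficient algorithm.

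In this work, we show that it is not efficient in the worst case, and that sequential learning itself is the cause. While one component is being learned, the components that will be needed later can shrink much faster than they will eventually grow. Each plateau is then many times longer than all the previous ones together. We prove three results.
\begin{itemize}
\item For tied weights, there are strongly convex matrix sensing problems with condition number $\mathrm{poly}(K)$ on which the \emph{discrete} gradient dynamics needs $(1+\delta)K^d/\eta$ iterations (Thm.~\ref{thm:main}). Along the way, the rank increases one unit at a time, at geometrically spaced times (Cor.~\ref{cor:seq}).
\item The slowdown is robust. It survives adversarial gradient errors of inverse-polynomial size, so it holds on a whole neighborhood of the instance. It also holds for stochastic gradient descent (Thm.~\ref{thm:robust}).
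\item For untied weights with weight decay, an exponential slowdown already occurs in unweighted matrix completion (Thm.~\ref{thm:mc}).
\end{itemize}

\subsection{Related Work}

Sequential learning in linear networks was described by \citet{saxe} for the gradient flow and by \citet{gidel} for the discrete dynamics. \citet{gunasekar} determined the implicit regularization of matrix sensing with commuting measurements. In that case the dynamics is essentially a mirror descent \citep{amid}, and the full sequence of plateaus is known for diagonal networks \citep{berthier,pesme}. Without commutativity, polynomial-time guarantees are available under restricted isometry assumptions \citep{lmz,stoger,jin23}. For general losses, \citet{lll} and \citet{jacot} describe the limit of vanishing initialization as a greedy path from saddle to saddle, under additional assumptions or as a conjecture. They do not bound the duration of this path.

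The absence of spurious local minima in wide factorizations goes back to \citet{bm}, \citet{bmp} and \citet{journee}. See \citet{mcrae} for recent sharp results with weight decay. Together with the avoidance of strict saddles \citep{lee}, it gives global convergence without a rate. The infinite-width theorem of \citet{chizat} is also qualitative. Untied networks \emph{without} weight decay are different: their flow conserves the imbalance between the two layers, which yields global linear rates \citep{min,zhangpeyre}. Our results concern the two standard settings where this protection is absent, namely tied weights and weight decay.

The closest work is that of \citet{du}, who showed that gradient descent can take exponential time to escape a chain of strict saddles. We borrow from them the idea of escape times that grow geometrically, which is also familiar from heteroclinic cycles \citep{may}. Their objective is a spline, designed separately around each saddle. Ours has to be a convex quadratic function of $UU^\top$, so local design is not available, and we also treat all well-conditioned initializations and perturbed data. Other known obstructions have different causes: large depth \citep{shamir}, a valley of exponential length \citep{jarre}, spurious minima at intermediate width \citep{ocarroll}, or a polynomial local rate near a rank-deficient solution \citep{xiong}. To our knowledge, no superpolynomial lower bound was available for a fully over-parameterized two-layer factorization of a least-squares problem. Our proof uses two classical tools, the mirror descent inequality and the trace formula for the growth of $k$-dimensional volumes \citep[Ch.~V]{temam}.

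\section{A Two-Layer Linear Model for Matrix Sensing}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Given symmetric matrices $M_1,\dots,M_m\in\R^{d\times d}$ and a target $X^*\succeq0$, the loss is
\begin{equation}\label{eq:loss}
f(X)=\frac12\sum_{i=1}^m\ip{M_i}{X-X^*}^2 .
\end{equation}
Its Hessian, as an operator on symmetric matrices, is denoted by $\cH$. A measurement is \emph{bilinear} if $\ip{M_i}{X}=q_i^\top Xq_i'$ for some vectors $q_i,q_i'$ and all symmetric $X$.

We write $X=UU^\top$, where $U\in\R^{d\times h}$ has \emph{width} $h\ge d$, and study the dynamics
\begin{equation}\label{eq:gd}
U_{t+1}=U_t-\eta_t\nabla f(X_t)\,U_t,\qquad X_t:=U_tU_t^\top,\qquad \tau_t:=\sum_{s<t}\eta_s .
\end{equation}
This is gradient descent on $F(U):=\frac12f(UU^\top)$. It is also gradient descent on the two-layer network $f(W_1W_2)$ started from $W_1=W_2^\top$. With a constant step size, the elapsed time is $\tau_t=\eta t$.

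Given a parameter $K$ and a scale $\delta\ge0$, we call the initialization \emph{$\delta$-admissible} if
\begin{equation}\label{eq:adm}
\tr X_0\le Ke^{-2\delta}\qquad\text{and}\qquad \lambda_d(X_0)\ge e^{-K-2\delta}.
\end{equation}
When $K/d$ is large, this holds for $U_0=e^{-\delta}I$. For every $h\ge d$, it also holds with probability $1-e^{-\Omega(K)}$ when $U_0$ has independent $\mathcal N(0,e^{-2\delta}/h)$ entries (\S\ref{sec:standard}). The case $\delta=0$ already contains exponentially small initializations.

The landscape of $F$ is benign in a quantitative sense. The following fact is standard, and we prove it in \S\ref{sec:standard}.

\begin{proposition}\label{prop:benign}
If $\|\nabla F(U)\|_F\le\gamma\le1$ and $\nabla^2F(U)\succeq-\gamma I$, then
$2f(UU^\top)\le\gamma\|U\|_F+(1+2\|\cH\|)\sqrt\gamma\,\tr X^*$.
\end{proposition}

Methods that find approximate second-order critical points, such as the perturbed gradient descent of \citet{jin17}, therefore solve polynomially conditioned instances in polynomial time.

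\section{The Duration of Sequential Learning}

\subsection{Commuting measurements}

\paragraph{Linear model.} Without factorization, gradient descent on a strongly convex $f$ halves the error in a number of iterations proportional to the condition number of $\cH$.

\paragraph{Two-layer model.} If the $M_i$ commute, the factorization costs only a polynomial factor. This is the usual mirror descent bound, which we include for comparison.

\begin{proposition}\label{prop:commute}
Assume that the $M_i$ commute and that $X_0$ is $\delta$-admissible. Let
$\Phi=K+(K+2\delta+\log(1+\|X^*\|))\tr X^*$. For a constant step size $\eta\le1/(4\|\cH\|(\Phi+2\tr X^*))$, we have $\min_{s<t}f(X_s)\le\Phi/(3\eta t)$.
\end{proposition}

\subsection{Non-commuting measurements}

From now on, $C$ is a large absolute constant, $N\ge1$ is any integer, $d=4N+1$, and $K\ge Cd$ is any integer. Our main result is proved in \S\ref{sec:proofmain}.

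\begin{theorem}\label{thm:main}
There is a problem \eqref{eq:loss} with at most $d^4$ bilinear measurements and
\[
K^{-C}I\preceq\cH\preceq K^CI,\qquad \tfrac13I\preceq X^*\preceq K^CI,
\]
that has the following property. For every width $h\ge d$, every $\delta\ge0$, every $\delta$-admissible initialization and all step sizes $0<\eta_t\le2/\|X^*\|$, the dynamics \eqref{eq:gd} satisfies
\begin{equation}\label{eq:lower}
\|X_t-X^*\|_F\ge\tfrac12\|X^*\|_F\quad\text{and}\quad f(X_t)\ge K^{-C}
\qquad\text{whenever}\quad\tau_t\le(1+\delta)K^d .
\end{equation}
For a constant step size $\eta>2/\|X^*\|$, every global minimizer of $F$ is linearly unstable.
\end{theorem}

For $K=\lceil Cd\rceil$, all the parameters of the problem are polynomial in $d$, and more than $d^d$ iterations are needed. For larger $K$, the bound reads $\kappa^{\Omega(d)}$, where $\kappa$ is the condition number of $\cH$. The target is positive definite, so the delay is not caused by a degenerate solution. It comes from the way the rank grows.

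\begin{corollary}\label{cor:seq}
In the setting of Thm.~\ref{thm:main}, with $\eta_t\le 2/\|X^*\|$, assume that $X_t\to X^*$. There are iterations $T_0<\dots<T_N$ with $\tau_{T_j}\ge K^4\tau_{T_{j-1}}$ for $j\ge1$, such that
\[
\lambda_{2N+j+1}(X_{T_j})\ge\tfrac14\quad(j\le N),\qquad
\lambda_{2N+j+2}(X_{T_j})\le e^{-(1+\delta)K^{4j+1}}\quad(j<N).
\]
\end{corollary}

\paragraph{The hard instance.} Set $D=K^{12}$, $\epsilon=D^{-100}$ and $\mu=D^{-c}$, where $c$ is a large absolute integer. Write $X=X^\circ+O$, where $X^\circ$ is block diagonal with blocks
\[
A_j=\begin{pmatrix}x_j&a_j\\a_j&y_j\end{pmatrix},\qquad
B_j=\begin{pmatrix}v_j&b_j\\b_j&z_j\end{pmatrix}\quad(1\le j\le N),\qquad w=X_{dd},
\]
and $O$ contains all the other entries. We call $\theta=\mu w$ the \emph{clock}. With $\Lambda_j=1+jD^3$, define the affine functions
\[
\alpha_j=D(\theta-j),\qquad p_j=\Lambda_jz_j-x_j+D^2\alpha_j,\qquad
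\ell=ND^3(20N-\theta)+\sum_j\big[\Lambda_j(z_j-1)+D^2(v_j-2)\big].
\]
The loss is $f(X)=\phi(X)+\frac{\mu^5}{2}\|X-X^*\|_F^2$, where
\begin{equation}\label{eq:phi}
\phi(X)=\frac12\|O\|_F^2+\frac12\sum_j\big[p_j^2+(y_j-1)^2\big]
+D^{-30}\sum_j\big[(a_j-\alpha_j)^2+(b_j-1)^2\big]+\frac\epsilon2\,\ell^2 .
\end{equation}
The target $X^*$ is block diagonal, with $\theta=20N$, $x_j=1+20ND^3$, $a_j=D(20N-j)$, $v_j=2$ and $y_j=b_j=z_j=1$. Every square in \eqref{eq:phi} vanishes at $X^*$.

\paragraph{Why a lower bound is delicate.} Convexity limits how fast the dynamics can shrink a direction that the solution needs. For commuting measurements, this is the content of Prop.~\ref{prop:commute}. Our instance shrinks a direction that the solution hardly needs, and then \emph{rotates} it onto a direction that is needed.

\begin{proof}[Proof sketch]
The dynamics first makes all the squares in \eqref{eq:phi} small, except the last one. It then decreases $\ell$ by slowly advancing the clock. When $p_j=0$, $y_j=1$ and $a_j=\alpha_j$, we have
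\[
\det A_j=\Lambda_jz_j+D^2\alpha_j-\alpha_j^2 .
\]
So the clock cannot get past the value $j$ unless $A_j$ has rank two. Before that, the cost of $z_j$ makes $A_j$ nearly singular, with kernel $(1,-\alpha_j)$. This kernel turns as the clock advances. Up to a common factor and powers of $d$, the small eigenvalue of $A_j$ decays at rate $D^2$ while $\theta\le j-\frac12$, and it never grows at a rate above $D$. Restoring it therefore takes about $D$ times longer than the time already elapsed.

To make this rigorous we do not follow individual blocks. We follow the elementary symmetric polynomials $e_k(X_t)$ of the eigenvalues, whose growth is bounded by the spectrum of the gradient alone. This is also the source of the robustness below.
\end{proof}

\subsection{Perturbed and stochastic dynamics}

One might suspect that Thm.~\ref{thm:main} relies on the exact block structure of the instance, or on the absence of noise. It relies on neither.

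\begin{theorem}\label{thm:robust}
Consider the problem of Thm.~\ref{thm:main}, any width $h\ge d$ and any $0$-admissible initialization. The conclusion \eqref{eq:lower}, with $\delta=0$, holds in the following two cases.
\begin{itemize}
\item[(a)] The step sizes are at most $2/\|X^*\|$, and $\nabla f(X_t)$ is replaced in \eqref{eq:gd} by an arbitrary matrix within distance $K^{-C}$ of it. The same is true for gradient descent on any data whose measurement matrices and labels are within $K^{-C}$ of the original ones.
\item[(b)] The step sizes are deterministic and at most $K^{-C}$, and $\nabla f(X_t)$ is replaced by its unbiased estimate on a fresh uniform minibatch of any size. Here the conclusion holds with probability at least $1-e^{-K}$.
\end{itemize}
\end{theorem}

Minibatch noise multiplies $U_t$ by a matrix close to the identity, so it cannot restore a tiny singular value. The noise of \citet{jin17} is added to $U_t$, and it can.

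\section{Matrix Completion with Weight Decay}

We now untie the two layers and restrict the measurements to single entries. Given entries $Y_{ik}$ on a set $\cO\subset\{1,\dots,n\}^2$, the standard objective of collaborative filtering \citep{rennie,koren} is
\begin{equation}\label{eq:mc}
J(W_1,W_2)=\frac12\sum_{(i,k)\in\cO}\big((W_1W_2)_{ik}-Y_{ik}\big)^2+\frac\lambda2\big(\|W_1\|_F^2+\|W_2\|_F^2\big),
\end{equation}
with $W_1,W_2^\top\in\R^{n\times h}$. For $h>n$, it is equivalent to nuclear-norm regularized least squares and has no spurious local minimum.

\begin{theorem}\label{thm:mc}
There is a problem \eqref{eq:mc} with $n\le K^C$, $|Y_{ik}|\le K^C$ and $1\le\lambda\le K^C$ such that the following holds for every width $h\ge d$. All global minimizers have the same product $W^*$, which has rank $d$. Initialize $W_1$ and $W_2$ with independent $\mathcal N(0,\sigma^2/h)$ entries, where $e^{-K/4}\le\sigma\le1$. With probability at least $1-1/K$, gradient descent with any step size $\eta\le1/(2\lambda)$ satisfies
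\[
\|W_1^{(t)}W_2^{(t)}-W^*\|_F\ge\tfrac12\|W^*\|_F\qquad\text{for all } t\le K^d/\eta .
\]
\end{theorem}

For $K=\lceil Cd\rceil$, this is a lower bound of $\exp(n^{\Omega(1)})$ iterations. In the proof (\S\ref{sec:proofmc}), a sparse set of labels cancels the weight decay exactly on a $d$-dimensional subspace of tied weights. The weight decay contracts all the other directions, and the remaining entries reproduce the instance of Thm.~\ref{thm:main} on that subspace.

\section{Discussion}

The polynomial learning times of the commutative theory do not extend to general data. A strongly convex loss, a benign landscape, unlimited width and a random initialization are together not enough to make gradient descent efficient. In particular, the qualitative convergence theorems for wide factorizations cannot be given polynomial rates without further assumptions on the data.

Our bounds are worst-case statements. We made no attempt to reduce the exponent $C$, which is far too large for a numerical experiment. The results do not apply to nearly isometric measurements or to generically initialized untied networks without weight decay. We do not know whether $\kappa^{O(d)}$ iterations always suffice, or whether a similar lower bound holds for the measurements $q^\top Xq$ of phase retrieval.

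\begin{thebibliography}{99}\small
\bibitem[Amid and Warmuth(2020)]{amid} E.~Amid and M.~K. Warmuth. Winnowing with gradient descent. In \emph{COLT}, 2020.
\bibitem[Araki and Yamagami(1981)]{araki} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 1981.
\bibitem[Bach et~al.(2008)]{bmp} F.~Bach, J.~Mairal, and J.~Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
\bibitem[Berthier(2023)]{berthier} R.~Berthier. Incremental learning in diagonal linear networks. \emph{JMLR}, 2023.
\bibitem[Burer and Monteiro(2005)]{bm} S.~Burer and R.~Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.}, 2005.
\bibitem[Chizat and Bach(2018)]{chizat} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{NeurIPS}, 2018.
\bibitem[Du et~al.(2017)]{du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. In \emph{NIPS}, 2017.
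\bibitem[Gidel et~al.(2019)]{gidel} G.~Gidel, F.~Bach, and S.~Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. In \emph{NeurIPS}, 2019.
\bibitem[Gunasekar et~al.(2017)]{gunasekar} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro. Implicit regularization in matrix factorization. In \emph{NIPS}, 2017.
\bibitem[Jacot et~al.(2021)]{jacot} A.~Jacot, F.~Ged, B.~\c{S}im\c{s}ek, C.~Hongler, and F.~Gabriel. Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity. arXiv:2106.15933, 2021.
\bibitem[Jarre(2013)]{jarre} F.~Jarre. On Nesterov's smooth Chebyshev--Rosenbrock function. \emph{Optim. Methods Softw.}, 2013.
\bibitem[Jin et~al.(2017)]{jin17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.
\bibitem[Jin et~al.(2023)]{jin23} J.~Jin, Z.~Li, K.~Lyu, S.~S. Du, and J.~D. Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. In \emph{ICML}, 2023.
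\bibitem[Journ\'ee et~al.(2010)]{journee} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 2010.
\bibitem[Koren et~al.(2009)]{koren} Y.~Koren, R.~Bell, and C.~Volinsky. Matrix factorization techniques for recommender systems. \emph{Computer}, 2009.
\bibitem[Lee et~al.(2016)]{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
\bibitem[Li et~al.(2018)]{lmz} Y.~Li, T.~Ma, and H.~Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. In \emph{COLT}, 2018.
\bibitem[Li et~al.(2021)]{lll} Z.~Li, Y.~Luo, and K.~Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. In \emph{ICLR}, 2021.
\bibitem[May and Leonard(1975)]{may} R.~M. May and W.~J. Leonard. Nonlinear aspects of competition between three species. \emph{SIAM J. Appl. Math.}, 1975.
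\bibitem[McRae and Zhang(2026)]{mcrae} A.~D. McRae and R.~Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
\bibitem[Min et~al.(2021)]{min} H.~Min, S.~Tarmoun, R.~Vidal, and E.~Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. In \emph{ICML}, 2021.
\bibitem[O'Carroll et~al.(2022)]{ocarroll} L.~O'Carroll, V.~Srinivas, and A.~Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. In \emph{NeurIPS}, 2022.
\bibitem[Pesme and Flammarion(2023)]{pesme} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. In \emph{NeurIPS}, 2023.
\bibitem[Rennie and Srebro(2005)]{rennie} J.~Rennie and N.~Srebro. Fast maximum margin matrix factorization for collaborative prediction. In \emph{ICML}, 2005.
\bibitem[Saxe et~al.(2014)]{saxe} A.~M. Saxe, J.~L. McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In \emph{ICLR}, 2014.
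\bibitem[Shamir(2019)]{shamir} O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In \emph{COLT}, 2019.
\bibitem[St\"oger and Soltanolkotabi(2021)]{stoger} D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning. In \emph{NeurIPS}, 2021.
\bibitem[Temam(1997)]{temam} R.~Temam. \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}. Springer, 1997.
\bibitem[Xiong et~al.(2024)]{xiong} N.~Xiong, L.~Ding, and S.~S. Du. How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization. In \emph{ICLR}, 2024.
\bibitem[Zhang and Peyr\'e(2026)]{zhangpeyre} S.~Y. Zhang and G.~Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
\end{thebibliography}

\appendix

\section{Geometry of the Hard Instance}\label{sec:geometry}

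\paragraph{Conventions.} Since $D\ge(Cd)^{12}$, we use inequalities such as $1000d^8\le D$ without comment. The letter $P$ denotes a positive quantity bounded by $D^{c'}$, where $c'$ is an absolute constant that \emph{does not depend on $c$}. Its value may change from line to line. Only finitely many such quantities occur, and we choose $c$ so that $\mu^{1/2}P\le1$ for all of them. The constant $C$ is chosen last.

Let $\ell_0=N^2D^3$ and $\rho=\epsilon\ell$. The gradient of $\phi$ is $G=G^\circ+O$, where $G^\circ$ is block diagonal with blocks
\begin{equation}\label{eq:grad}
G^{A_j}=\begin{pmatrix}-p_j&\frac{a_j-\alpha_j}{D^{30}}\\[2pt]\frac{a_j-\alpha_j}{D^{30}}&y_j-1\end{pmatrix},\qquad
G^{B_j}=\begin{pmatrix}D^2\rho&\frac{b_j-1}{D^{30}}\\[2pt]\frac{b_j-1}{D^{30}}&\Lambda_j(p_j+\rho)\end{pmatrix},\qquad
G_{dd}=\mu\,\partial_\theta\phi .
\end{equation}
We work in three sets of positive semidefinite matrices,
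\[
\Omega=\{\theta\le2N,\ \phi\le D^8\},\quad
\Omega_1=\{\theta\le\tfrac12,\ \phi\le D^{-27}\},\quad
\Omega_2=\{\theta\le2N,\ \phi\le\tfrac\epsilon2(22\ell_0)^2\}.
\]
For $X=UU^\top$ we have $\|GU\|_F^2=\tr(GXG)$. We call $X$ \emph{slow} if $\tr(GXG)\le\epsilon^6$, and \emph{stalled} if $\tr(GXG)\le\mu^3$. Stalled points are slow. We drop the index $j$ when it is clear.

\begin{lemma}[Elementary bounds]\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] $\phi(I)\le D^{-27}/4$. If $X\succeq0$ and $\tr X\le K$, then $\phi(X)\le D^7/2$.
\item[(b)] On $\Omega$, $\ell\ge16\ell_0+\sum_j(\Lambda_jz_j+D^2v_j)$, and $\tr X-w$, $\|G\|$ and $|G_{dd}|/\mu$ are at most $P$.
\item[(c)] On $\Omega_2$, the quantities $\|O\|_F$, $|p|$, $|y-1|$, $|a-\alpha|$, $|b-1|$ are at most $D^{-31}$. Moreover $16\ell_0\le\ell\le22\ell_0$ and $v\le6N^2D$. On $\Omega_1$, $z\ge1/3$.
\item[(d)] On $\Omega_1\cup\Omega_2$, the quantities $\|O\|_F$, $|p|$, $|y-1|$ are at most $D^{-13}$, and
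\[
z\ge D^{-2},\quad|a/y|\le D^2,\quad|b/z|\le D^4,\quad\epsilon\le\rho\le D^{-50},\quad\tr A,\ \tr B\le D^{50}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) At $X=I$ we have $O=0$, $y=1$, $p=D^3\mu$, $|a-\alpha|\le ND$ and $|\ell|\le20\ell_0$. Hence $\phi(I)\le3N^3D^{-28}$. If $\tr X\le K$, each affine function in \eqref{eq:phi} is at most $K^2D^3$ in absolute value.

(b) The first claim follows from $ND^3(20N-\theta)\ge18\ell_0$ and $\sum_j(\Lambda_j+2D^2)\le2\ell_0$. All the affine functions in \eqref{eq:phi} are at most $P$ in absolute value on $\Omega$. This bounds $y$, $z$ and $v$, then $x=\Lambda z+D^2\alpha-p$, and finally \eqref{eq:grad}.

(c) On $\Omega_2$ we have $2\phi\le D^{-92}$ and $\ell\le22\ell_0$, and the bound on $v$ follows from (b). On $\Omega_1$ we have $\Lambda_jz_j=x_j+D^3(j-\theta)+p_j\ge jD^3/2-1$.

(d) In both sets $\phi\le D^{-27}$. This gives the first three bounds, as well as $|a|,|b|\le2ND+D^{3/2}$ and $\ell\le D^{37}$. On $\Omega_2$, positivity of $B$ gives $z\ge b^2/v\ge D^{-2}$. The other claims follow from (b) and (c).
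\end{proof}

Let $k_j=2N+j+1$. The next lemma says that advancing the clock requires rank.

\begin{lemma}[Rank]\label{lem:rank}
Let $X\in\Omega_2$. If $\alpha_i\ge1$, then $A_i\succeq I/2$. If $0\le j\le N$ and $\theta\ge j+\frac12$, then $\lambda_{k_j}(X)\ge\frac14$.
\end{lemma}

\begin{proof}
If $1\le\alpha\le2ND$, then $x\ge D^2\alpha-1$. So $(x-\frac12)(y-\frac12)\ge D^2\alpha/3\ge2\alpha^2\ge a^2$, which is the first claim. Now let $\theta\ge j+\frac12$. Each of $A_1,\dots,A_j$ has two eigenvalues at least $\frac12$. Each of the other $2N-j+1$ blocks has one, since $y$, $b$ and $w$ are at least $\frac12$. Thus $\lambda_{k_j}(X^\circ)\ge\frac12$, and $\|O\|\le\frac14$.
\end{proof}

We now compute the gradient at slow points. Define
\[
\nu_j=(1,-a_j/y_j)^\top,\qquad\nu_j'=(1,-b_j/z_j)^\top,\qquad
\omega_j=\frac{D^2b_j^2}{\Lambda_jz_j^2},\qquad g=\max(0,-\lambda_d(G^\circ)).
\]

\begin{lemma}[Slow points]\label{lem:slow}
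Let $X\in\Omega_1\cup\Omega_2$ be slow. Then $\|G^\circ\|\le D^{12}\rho$, and
\begin{gather}
\|G^{A}A\|,\ \|G^{B}B\|,\ |G_{dd}|\le D^{-25}\rho,\label{eq:s1}\\
\|G^{A}-\rho(1-\omega)\nu\nu^\top\|,\ \|G^{B}-D^2\rho\,\nu'\nu'^\top\|\le D^{-17}\rho,\label{eq:s2}\\
\|O\|_F\le4d^3g+2d\epsilon^2,\qquad\|O\|_F\le2D^{12}\rho.\label{eq:s3}
\end{gather}
\end{lemma}

\begin{proof}
Write $X=UU^\top$, $o=\|O\|_F$ and $\xi=\rho^2+o^2$.

\emph{Entries outside the blocks.} Since $\tr(G^\circ OX^\circ)=0$, we have
\[
\epsilon^3\|OU\|_F\ge\ip{GU}{OU}=\|OU\|_F^2+\tr(G^\circ O^2)\ge\|OU\|_F^2-go^2 .
\]
Hence $\|OU\|_F^2\le\epsilon^6+2go^2$. Because $\tr O=0$, we have $\lambda_1(O)\ge o/d$. A corresponding unit eigenvector $u$ satisfies $u^\top Xu\ge\lambda_1(O)$, since $X^\circ\succeq0$. Therefore $\|OU\|_F^2=\tr(O^2X)\ge(o/d)^3$. The two estimates give the first bound in \eqref{eq:s3}.

\emph{Diagonal blocks.} The block of $GX=(GU)U^\top$ in the position of $A$ has norm at most $\epsilon^3\sqrt{\tr A}\le\rho^2$. It equals $G^AA$ plus a block of $O^2$. So $\|G^AA\|\le\xi$, and likewise $\|G^BB\|\le\xi$. Also $|G_{dd}|\le\mu P\le\xi$.

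Let $\Delta=G^B-D^2\rho\,\nu'\nu'^\top$, so that $\Delta_{11}=0$. The vector $\nu'$ is orthogonal to the second column of $B$. Hence $|\Delta_{12}z|\le\xi$ and $|\Delta_{12}b+\Delta_{22}z|\le\xi$, and Lemma~\ref{lem:basic}(d) gives $\|\Delta\|\le2D^6\xi$. The same argument gives $\|G^A+p\,\nu\nu^\top\|\le2D^6\xi$. Since $\Delta_{22}=\Lambda(p+\rho-\rho\omega)$, we have $|p+\rho(1-\omega)|\le2D^3\xi$. As $\|\nu\|^2\le2D^4$, both norms in \eqref{eq:s2} are at most $D^8\xi$.

\emph{Conclusion.} We have $\omega\le D^7$ and $\|\nu'\|^2\le2D^8$, so $\|G^\circ\|\le2D^{11}\rho+D^8\xi$. The first bound in \eqref{eq:s3} then gives $o\le D^{12}(\rho+o^2)$. Since $o\le D^{-13}$, we get $o\le2D^{12}\rho$. Thus $\xi\le5D^{24}\rho^2\le D^{-25}\rho$, and all the claims follow.
\end{proof}

Let $\Sigma_k(G)$ be the sum of the $k$ smallest eigenvalues of $G$, and let $r=D^2\epsilon\ell_0$. The next lemma contains the gap between the rates of decay and of growth.

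\begin{lemma}[Spectrum]\label{lem:spec}
Let $X\in\Omega_2$ be slow. Then $\Sigma_k(G)\ge-r/K^4$ for every $k$. If $1\le j\le N$ and $\theta\le j-\frac12$, then $\Sigma_{k_j}(G)\ge2r$.
\end{lemma}

\begin{proof}
We bound $G^A$ from below in three cases, using Lemma~\ref{lem:basic}(c) and \eqref{eq:s2}.
\begin{itemize}
\item If $\alpha\le-1$, then $x\ge a^2/y\ge|p|$, so $\Lambda z=x+D^2|\alpha|+p\ge D^2|\alpha|$. Hence
\begin{equation}\label{eq:omega}
\omega=\frac{D^2\Lambda b^2}{(\Lambda z)^2}\le\frac{2ND}{\alpha^2}.
\end{equation}
Since $\|\nu\|^2\le3\alpha^2$, we get $\omega\|\nu\|^2\le6ND$.
\item If $|\alpha|\le1$, we use $b^2/z\le v\le6N^2D$. It gives $\omega\le D^2v^2/(\Lambda b^2)\le37N^4D$, so $\omega\|\nu\|^2\le111N^4D$.
\item If $\alpha\ge1$, then $A\succeq I/2$, and \eqref{eq:s1} gives $\|G^A\|\le\rho$.
\end{itemize}
The other blocks of $G^\circ$ are bounded below by $-D^{-17}\rho I$. So $g\le112N^4D\rho\le d^4D\rho/2$, and \eqref{eq:s3} gives
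\[
\Sigma_k(G)\ge-d(g+\|O\|)\ge-3d^8D\rho\ge-66d^8r/D\ge-r/K^4 .
\]
Now let $\theta\le j-\frac12$. For $i\ge j$ we have $\alpha_i\le-D/2$. Then $\omega_i\le\frac14$ by \eqref{eq:omega}, and $\|\nu_i\|^2\ge D^2/5$. So $G^{A_i}$ has an eigenvalue at least $D^2\rho/7$. The same holds for all $N$ blocks $G^{B_i}$, whose first diagonal entry is $D^2\rho$. This gives $2N-j+1=d-k_j+1$ such eigenvalues. Hence the $k_j$-th smallest eigenvalue of $G^\circ$ is at least $D^2\rho/7$, and
\[
\Sigma_{k_j}(G)\ge D^2\rho/7-3d^8D\rho\ge D^2\rho/8\ge2r .\qedhere
\]
\end{proof}

The following lemma will keep the dynamics inside our three sets.

\begin{lemma}[Levels]\label{lem:levels}
A stalled point of $\Omega$ satisfies $\phi\le D^7$. A slow point of $\Omega_1$, or a stalled point of $\Omega_2$, satisfies $\phi\le\frac\epsilon2(21\ell_0)^2$.
\end{lemma}

\begin{proof}
At a stalled point of $\Omega$, convexity gives $\phi(X)\le\phi(0)+\ip GX\le D^7/2+\mu^{3/2}\sqrt{\tr X}\le D^7$.

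In the other two cases Lemma~\ref{lem:slow} applies. By \eqref{eq:grad}, we have $|p|,|y-1|\le D^{12}\rho$ and $|a-\alpha|,|b-1|\le D^{42}\rho\le D^{-8}$. With \eqref{eq:s3}, this gives
\[
\phi\le\tfrac\epsilon2\ell^2+D^{55}\rho^2=\tfrac\epsilon2\ell^2(1+2D^{-45}).
\]
It is therefore enough to show that $\ell\le20.5\,\ell_0$.

We claim that $\omega_j\le7N$ for all $j$. On $\Omega_1$ this follows from $z\ge1/3$. Otherwise $X\in\Omega_2$ is stalled and $w\ge1/(2\mu)$. Then
\[
G_{dd}w\le G_{dd}w+\sum_{k<d}X_{dk}^2=(GX)_{dd}\le\mu^{3/2}\sqrt w,
\]
so $\partial_\theta\phi\le2\mu$. On the other hand, by \eqref{eq:s2},
\[
\partial_\theta\phi=-\sum_j\big(D^3G^{A_j}_{11}+2DG^{A_j}_{12}\big)-\rho ND^3
\ge\rho\sum_j(\omega_j-1)\Big(D^3-2D\frac{a_j}{y_j}\Big)-\rho ND^3-\rho .
\]
Each factor $D^3-2Da_j/y_j$ lies in $[D^3/2,3D^3/2]$. Thus $\sum_j\omega_j\le7N$, which proves the claim.

We have $B\nu'=(v-b^2/z,0)^\top$, so \eqref{eq:s1} gives $D^2\rho\,(v-b^2/z)\le D^{-20}\rho$. Hence
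$v\le1+b^2/z=1+|b|\sqrt{\omega\Lambda}/D\le5N\sqrt D$.
If $\omega\ge\frac14$, then $z\le1$. If $\omega<\frac14$, then $G^A_{11}\ge\rho/2$, and the same argument applied to $A\nu$ gives $x\le1+a^2/y\le5N^2D^2$. In that case $\Lambda(z-1)=x-1-D^3\theta+p\le5N^2D^2$. Altogether,
\[
\ell\le20\ell_0+5N^3D^2+5N^2D^{5/2}\le20.5\,\ell_0 .\qedhere
\]
\end{proof}

\begin{lemma}[Measurements]\label{lem:bilinear}
The loss $f$ has the form \eqref{eq:loss} with $m\le d^4$ bilinear measurements, and $\|q_i\|,\|q_i'\|\le P$.
\end{lemma}

\begin{proof}
Let $\Delta=X-X^*$, and let $\mathcal K$ be the convex cone generated by the quadratic forms $(q^\top\Delta q')^2$. It contains the square of every entry. For independent uniform signs $s_i$,
\begin{equation}\label{eq:signs}
\mathbb E\Big[\Big(\sum_is_iq_i\Big)^{\!\top}\!\Delta\Big(\sum_is_iq_i'\Big)\Big]^2
=\Big(\sum_iq_i^\top\Delta q_i'\Big)^2+\sum_{i<k}\big(q_i^\top\Delta q_k'+q_k^\top\Delta q_i'\big)^2 ,
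\end{equation}
so the right side is in $\mathcal K$. Write $\mathbf e_x,\mathbf e_y,\mathbf e_z,\mathbf e_w$ for the coordinate vectors of the diagonal entries $x,y,z,w$. We apply \eqref{eq:signs} to the three kinds of squares in $f$ that involve several entries.
\begin{itemize}
\item For $p$, take $q_1=\sqrt\Lambda\mathbf e_z+\mathbf e_x$, $q_1'=\sqrt\Lambda\mathbf e_z-\mathbf e_x$ and $q_2=q_2'=\sqrt{D^3\mu}\,\mathbf e_w$. The extra term is $4\Lambda D^3\mu\Delta_{zw}^2$.
\item For $a-\alpha$, take $q_1=\mathbf e_x$, $q_1'=\mathbf e_y$ and $q_2=-q_2'=\sqrt{D\mu}\,\mathbf e_w$. The extra term is $D\mu(\Delta_{yw}-\Delta_{xw})^2$. Adding $D\mu(\Delta_{yw}+\Delta_{xw})^2\in\mathcal K$ turns it into $2D\mu(\Delta_{xw}^2+\Delta_{yw}^2)$.
\item For $\ell=\sum_ic_i\Delta_{ii}$, take $q_i=\sqrt{|c_i|}\,\mathbf e_i$ and $q_i'=\mathrm{sign}(c_i)q_i$. The extra terms are squares of entries of $O$ or of the $b_j-1$, with coefficients at most $D^7$.
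\end{itemize}
After weighting as in $2f$, the extra terms put a total weight below $D^{-30}$ on each entry concerned. Each of these entries appears on its own in $2f$ with weight at least $2D^{-30}$. Hence $2f\in\mathcal K$. By Carath\'eodory's theorem, $d^4$ generators suffice. Finally $\|q_i\|^2\|q_i'\|^2\le2\|\cH\|\le P$, and we may assume that $\|q_i\|=\|q_i'\|$.
\end{proof}

\section{Proofs of the Theorems and Propositions}

\subsection{Standard facts}\label{sec:standard}

For any smooth loss $f$, the function $F(U)=\frac12f(UU^\top)$ has Hessian
\begin{equation}\label{eq:hess}
\nabla^2F(U)[\Delta,\Delta]=\ip{\nabla f}{\Delta\Delta^\top}+\tfrac12\nabla^2f[S,S],\qquad S=\Delta U^\top+U\Delta^\top .
\end{equation}

\begin{proof}[Proof of Prop.~\ref{prop:benign}]
If $\lambda_d(UU^\top)\ge\gamma$, then $\|\nabla f\|\le\sqrt\gamma$. Otherwise there is a unit vector $u$ with $\|Uu\|^2\le\gamma$. Applying \eqref{eq:hess} to $\Delta=u'u^\top$, for all unit vectors $u'$, gives $\nabla f\succeq-(1+2\|\cH\|)\gamma I$. In both cases we conclude with $2f=\ip{\nabla f\,U}{U}-\ip{\nabla f}{X^*}$.
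\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:commute}]
Work in a basis where all the $M_i$ are diagonal. In this proof only, let $x_i$, $x_i^*$ and $g_i$ be the diagonal entries of $X_t$, $X^*$ and $\nabla f(X_t)$. One step multiplies $x_i$ by $(1-\eta g_i)^2$. Let
$\Phi_t=\sum_i[x_i^*\log(x_i^*/x_i)-x_i^*+x_i]\ge0$.
Then $\Phi_0\le\Phi$ and $\tr X_t\le2\Phi_t+2\tr X^*$. If $\Phi_t\le\Phi$, then $\eta|g_i|\le\eta\|\cH\|\tr(X_t+X^*)\le\frac12$. Using $-\log(1-u)\le u+u^2$ and $g_i^2\le2\|\cH\|f$, we get
\[
\Phi_{t+1}-\Phi_t\le-4\eta f(X_t)+2\eta^2\|\cH\|f(X_t)(2\tr X^*+\tr X_t)\le-3\eta f(X_t).
\]
The claim follows by induction and summation.
\end{proof}

\paragraph{Gaussian initialization.} Let $Z\in\R^{d\times h}$ have independent $\mathcal N(0,1/h)$ entries. Then
\begin{equation}\label{eq:gauss}
\mathbb P(\tr ZZ^\top>K/2)\le e^{-K/16},\qquad\mathbb P(\lambda_d(ZZ^\top)\le\gamma)\le2d^2\sqrt\gamma .
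\end{equation}
The first inequality is a Chernoff bound. For the second, $d\,\lambda_d(ZZ^\top)$ is at least the smallest squared distance from a row to the span of the other rows. Each squared distance has the law $\chi^2_k/h$ with $k=h-d+1\ge h/d$, and $\mathbb P(\chi_k^2\le uk)\le\sqrt{eu}$.

\subsection{One step of the dynamics}

All our algorithms have the form $X'=(I-H)X(I-H)^\top$, where $H$ need not be symmetric. For $X\succ0$, let $e_k(X)=\sum_{|S|=k}\lambda_S$, where $\lambda_S=\prod_{i\in S}\lambda_i(X)$. Let $\pi_S$ be the projector onto the corresponding eigenvectors, and set
\[
V_k(X)=\log e_k(X),\qquad\Pi_k(X)=\sum_{|S|=k}\frac{\lambda_S}{e_k(X)}\,\pi_S .
\]
The matrix $\Pi_k(X)$ is an average of orthogonal projectors of rank $k$. So $\ip G{\Pi_k(X)}\ge\Sigma_k(G)$ by Ky Fan's principle. Note that $V_d=\log\det$ and $\Pi_d=I$.

\begin{lemma}[Volumes]\label{lem:volume}
If $d\|H\|\le\frac1{10}$, then $V_k(X')=V_k(X)-2\ip H{\Pi_k(X)}$, up to an error bounded by an absolute constant times $d^2\|H\|^2$.
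\end{lemma}

\begin{proof}
The matrix $X'$ has the same eigenvalues as $X^{1/2}(I-H)^\top(I-H)X^{1/2}$, and $e_k$ is the sum of the principal minors of order $k$. In an eigenbasis of $X$, this gives
\[
e_k(X')=\sum_S\lambda_S\det\big[(I-H)^\top(I-H)\big]_{SS}.
\]
Each determinant equals $1-2\ip H{\pi_S}$, up to an error of order $d^2\|H\|^2$. Divide by $e_k(X)$ and take logarithms.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $X=UU^\top\in\Omega$ with $\theta\le N+\frac12$, and let $\|H\|\le\mu P$. Then the clock of $X'$ is at most $2N$, and
\[
\phi(X')\le\phi(X)-2\ip{GU}{HU}+\frac{5N}\mu\|HU\|_F^2 .
\]
\end{lemma}

\begin{proof}
We have $\|HU\|_F\le\mu^{1/2}P\le1$. So, on the segment from $U$ to $(I-H)U$, the last row has squared norm at most $2N/\mu$ and the other rows have norm at most $P$. In particular $\|\nabla\phi\|\le P\mu^{-1/2}$ on this segment. Apply \eqref{eq:hess} to $\phi$ there, with $\|\Delta\|_F=1$. The entries of $S$ in the $2\times2$ blocks are at most $P$, and $S_{dd}$ enters only through $\mu S_{dd}$. Hence
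\[
\nabla^2\phi[S,S]\le\|S\|_F^2+P\le8N/\mu+P .
\]
The Hessian of $\frac12\phi(UU^\top)$ is thus at most $4N/\mu+P\mu^{-1/2}\le5N/\mu$ on the segment.
\end{proof}

\subsection{The main estimate}

Consider a sequence that starts from a $\delta$-admissible $X_0$. Let $T$ be the first index at which $\theta\ge N+\frac12$ or $\phi>D^8$. Thus $X_t\in\Omega$ for $t<T$. Write $G_t=\nabla\phi(X_t)$, and assume that for $t<T$,
\begin{equation}\label{eq:general}
X_{t+1}=(I-H_t)X_t(I-H_t)^\top,\qquad H_t=\eta_t(G_t+E_t),\qquad\eta_t\le\frac\mu{10N},\qquad\|E_t\|_F\le P .
\end{equation}
We call the sequence \emph{tame} if, for all $s\le t\le T$,
\begin{gather}
\phi(X_t)+\sum_{i=s}^{t-1}\eta_i\tr(G_iX_iG_i)\le\phi(X_s)+\mu^4P(1+\tau_t-\tau_s),\label{eq:H1}\\
\Big|\sum_{i=s}^{t-1}\eta_i\ip{E_i}{\Upsilon(X_i)}\Big|\le\mu P(1+\tau_t),\label{eq:H2}
\end{gather}
where $\Upsilon(X)$ is any of $\Pi_1(X),\dots,\Pi_d(X)$, $X$ and $\mathbf e_d\mathbf e_d^\top X$. These matrices have norm at most $P/\mu$ on $\Omega$.

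\begin{lemma}\label{lem:tame}
If $\|E_t\|_F\le\mu^3$ for all $t<T$, then the sequence is tame.
\end{lemma}

\begin{proof}
The bound \eqref{eq:H2} is immediate. Since $5N\eta_t/\mu\le1$, Lemma~\ref{lem:descent} with $U=X_t^{1/2}$ gives
\[
\phi(X_{t+1})\le\phi(X_t)-\eta_t\|G_tU\|_F^2+\eta_t\|E_tU\|_F^2 .
\]
The last term is at most $\eta_t\mu^5P$, which gives \eqref{eq:H1}.
\end{proof}

\begin{proposition}\label{prop:main}
Assume that the sequence is tame and that $T<\infty$. Assume also that $\delta=0$, or that the sequence is the exact dynamics \eqref{eq:gd}. Let $T_j$ be the first index at which $\theta\ge j+\frac12$, and let $\tau^\dagger=(1+\delta)\mu^{-1/2}$. Then $T_N=T$, $\tau_{T_0}\ge\tau^\dagger$, and $\lambda_{k_j}(X_{T_j})\ge\frac14$ for $0\le j\le N$. Moreover, for $1\le j\le N$,
\[
\tau_{T_j}\ge K^4\tau_{T_{j-1}},\qquad\lambda_{k_j}(X_{T_{j-1}})\le\exp(-r\tau_{T_{j-1}}/d).
\]
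In particular, $\tau_T>(1+\delta)K^d$.
\end{proposition}

\begin{proof}
All indices in this proof are at most $T$. Since $\|H_t\|\le\eta_tP\le\mu P$, the iterates are positive definite. Lemma~\ref{lem:volume} and \eqref{eq:H2} give, for $s\le t$,
\begin{equation}\label{eq:vol}
\Big|V_k(X_t)-V_k(X_s)+2\sum_{i=s}^{t-1}\eta_i\ip{G_i}{\Pi_k(X_i)}\Big|\le\mu P(1+\tau_t).
\end{equation}
By \eqref{eq:H1}, most of the time is spent at slow points:
\begin{equation}\label{eq:fast}
\sum_{i<t,\ X_i\text{ not slow}}\eta_i\le P+\mu P\tau_t .
\end{equation}

\emph{Step 1: barriers.} Let $L'\ge L+\mu$. Suppose that, in some interval of indices, every stalled iterate before $T$ with $\phi\le L'$ satisfies $\phi\le L$. We claim that once $\phi\le L$, we have $\phi\le L'$ for the rest of the interval. Otherwise, let $t$ be the first later index with $\phi>L'$, and let $s<t$ be the last index with $\phi\le L$. No iterate strictly between them is stalled. So \eqref{eq:H1} gives
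\[
\phi(X_t)\le L+\mu^4P(1+\tau_t-\tau_s)-\mu^3(\tau_t-\tau_{s+1})\le L+\mu,
\]
a contradiction.

By Lemmas~\ref{lem:basic}(a) and~\ref{lem:levels}, the claim applies from index $0$ with $L=D^7$ and $L'=D^8$. Hence $\phi(X_T)\le D^8$, and $T=T_N$.

\emph{Step 2: the clock starts slowly.} We show that $w_t\le3K$ whenever $\tau_t\le\tau^\dagger$.

Let $\delta=0$, and assume the bound at all indices $i<t$. There, $\tr X_i\le P$ and
$(G_iX_i)_{dd}\ge(G_i)_{dd}w_i\ge-\mu P$. We also have
\[
w_{i+1}=w_i-2\eta_i(G_iX_i)_{dd}-2\eta_i\ip{E_i}{\mathbf e_d\mathbf e_d^\top X_i}+(H_iX_iH_i^\top)_{dd}.
\]
Summing and using \eqref{eq:H2} gives $w_t\le K+\mu P(1+\tau_t)\le3K$.

For the exact dynamics, let $u_1,\dots,u_d$ be the rows of $U_t$, written as column vectors. One step replaces $u_d$ by
\[
\Big((1-\eta_t\nabla f(X_t)_{dd})I-\eta_t(1+\mu^5)\sum_{k<d}u_ku_k^\top\Big)u_d .
\]
Here $|\nabla f(X_t)_{dd}|\le\mu P$ and $\eta_t\sum_{k<d}\|u_k\|^2\le\mu P$, so the matrix has norm at most $1+\eta_t\mu P$. Hence $w_t\le Ke^{-2\delta+\mu P\tau_t}\le3K$.

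In both cases $\tau_{T_0}>\tau^\dagger$, and $\tr X_t\le P$ as long as $\tau_t\le\tau^\dagger$.

\emph{Step 3: entering $\Omega_2$.} Let $\Psi(X)=\log\det X-\tr X\le0$. Admissibility gives $\Psi(X_0)\ge-P(1+\delta)$. We have $\tr X_{i+1}=\tr X_i-2\ip{H_i}{X_i}+\tr(H_iX_iH_i^\top)$. For $\tau_t\le\tau^\dagger$, we combine this with \eqref{eq:H2}, with \eqref{eq:vol} for $k=d$, and with the convexity of $\phi$:
\[
P(1+\delta)\ge\sum_{i<t}\eta_i\ip{G_i}{X_i-I}\ge\sum_{i<t}\eta_i\big(\phi(X_i)-\phi(I)\big).
\]
Since $\phi(I)\le D^{-27}/4$, some iterate satisfies $\phi\le D^{-27}/2$ by time $P(1+\delta)$. By Step~1 and Lemma~\ref{lem:levels}, the sequence then stays in $\Omega_1$ until time $\tau^\dagger$. By \eqref{eq:fast}, it reaches a slow point of $\Omega_1$ at an index $t_0$ with $\tau_{t_0}\le P(1+\delta)\le\tau^\dagger$.

By Lemma~\ref{lem:levels}, $\phi(X_{t_0})\le\frac\epsilon2(21\ell_0)^2$. We apply Step~1 once more, with this value of $L$ and with $L'=\frac\epsilon2(22\ell_0)^2$. It shows that $X_t\in\Omega_2$ for $t_0\le t\le T$; the bound $\theta\le2N$ at index $T$ comes from Lemma~\ref{lem:descent}. Lemma~\ref{lem:rank} now gives $\lambda_{k_j}(X_{T_j})\ge\frac14$, and therefore
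\begin{equation}\label{eq:needed}
V_{k_j}(X_{T_j})\ge-2d .
\end{equation}

\emph{Step 4: the plateaus grow geometrically.} Fix $1\le j\le N$. For $t_0\le i<T_{j-1}$ we have $\theta<j-\frac12$. If $X_i$ is slow, Lemma~\ref{lem:spec} gives $\ip{G_i}{\Pi_{k_j}(X_i)}\ge2r$. Otherwise this inner product is at least $-P$. Also $V_{k_j}(X_{t_0})\le P$. By \eqref{eq:vol} and \eqref{eq:fast},
\begin{equation}\label{eq:shrink}
V_{k_j}(X_{T_{j-1}})\le P(1+\delta)-4r\tau_{T_{j-1}}+\mu P\tau_{T_{j-1}}\le-3r\tau_{T_{j-1}} .
\end{equation}
The last step uses $1/r\le P$ and $1+\delta\le\mu^{1/2}\tau_{T_{j-1}}$. Since $\lambda_k(X)^k\le e_k(X)$, this proves the upper bound on $\lambda_{k_j}(X_{T_{j-1}})$.

For $T_{j-1}\le i<T_j$, the inner product is at least $-r/K^4$ at slow points. In the same way,
\[
V_{k_j}(X_{T_j})+2d\le V_{k_j}(X_{T_{j-1}})+\frac{2r}{K^4}\tau_{T_j}+P+\mu P\tau_{T_j}
\le V_{k_j}(X_{T_{j-1}})+\frac{3r}{K^4}\tau_{T_j}.
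\]
With \eqref{eq:needed} and \eqref{eq:shrink}, this gives $\tau_{T_j}\ge K^4\tau_{T_{j-1}}$. Finally, $\tau_T\ge K^{4N}\tau^\dagger>(1+\delta)K^d$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}, Cor.~\ref{cor:seq} and Thm.~\ref{thm:robust}}\label{sec:proofmain}

\begin{proof}[Proof of Thm.~\ref{thm:main} and Cor.~\ref{cor:seq}]
The measurements are given by Lemma~\ref{lem:bilinear}, and $\mu^5I\preceq\cH\preceq PI$. Inspecting the blocks of $X^*$ gives $X^*\succeq I/3$, $\|X^*\|=X^*_{dd}=20N/\mu$ and $\|X^*\|_F\le21N/\mu$. So the condition on the step size is $\eta_t\le\mu/(10N)$. For $t<T$, we have $w_t\le2N/\mu$ and $\ell\ge16\ell_0$. Hence
\begin{equation}\label{eq:before}
X^*_{dd}-w_t\ge\tfrac12\|X^*\|_F\qquad\text{and}\qquad f(X_t)\ge\epsilon .
\end{equation}
The dynamics \eqref{eq:gd} has the form \eqref{eq:general} with $E_t=\mu^5(X_t-X^*)$, and $\|E_t\|_F\le\mu^4P$. It is tame by Lemma~\ref{lem:tame}. By Prop.~\ref{prop:main}, $\tau_t\le(1+\delta)K^d$ implies $t<T$. This proves \eqref{eq:lower}.

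If $X_t\to X^*$, then $T<\infty$. Cor.~\ref{cor:seq} follows from Prop.~\ref{prop:main}, since $r\mu^{-1/2}/d\ge K$.

Finally, let $UU^\top=X^*$, and let $u$ be the last row of $U$, normalized. For $\Delta=\mathbf e_1u^\top$, the matrix $S$ in \eqref{eq:hess} is $\|X^*\|^{1/2}(\mathbf e_1\mathbf e_d^\top+\mathbf e_d\mathbf e_1^\top)$. The term $\frac12\|O\|_F^2$ then gives $\nabla^2F(U)[\Delta,\Delta]\ge\|X^*\|$. If $\eta>2/\|X^*\|$, the Jacobian $I-\eta\nabla^2F(U)$ has an eigenvalue below $-1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:robust}]
(a) On $\Omega$ we have $\|X\|_F\le P/\mu$. So, for $C$ large enough, both kinds of perturbation give \eqref{eq:general} with $\|E_t\|_F\le\mu^3$. We conclude with Lemma~\ref{lem:tame}, Prop.~\ref{prop:main} and \eqref{eq:before}.

(b) We may assume that $\eta_t\le\mu^{11}$. For $t<T$ we have $E_t=\mu^5(X_t-X^*)+\Xi_t$, where $\Xi_t$ has conditional mean zero and $\|\Xi_t\|_F\le P$. Set $\Xi_t=0$ for $t\ge T$. Lemma~\ref{lem:descent} gives
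\[
\phi(X_{t+1})\le\phi(X_t)-\eta_t\tr(G_tX_tG_t)-2\eta_t\ip{\Xi_t}{G_tX_t}+\eta_t\mu^5P .
\]
Consider the $d+3$ martingales $\sum_i\eta_i\ip{\Xi_i}{\Upsilon(X_i)}$, where $\Upsilon$ is as in \eqref{eq:H2} or $\Upsilon(X)=\nabla\phi(X)X$. Their increments are bounded by $\eta_iP/\mu$. In each window $\{i:k\le\tau_i<k+1\}$, we have $\sum_i\eta_i^2\le2\mu^{11}$. By the maximal form of Azuma's inequality, all partial sums in a window are at most $\mu^4$ in absolute value, except with probability $2\exp(-1/(\mu P))$. A union bound over the martingales and over $0\le k\le K^d$ leaves a failure probability below $e^{-K}$.

Outside this event, suppose that $\tau_T\le K^d$. Summing over windows gives \eqref{eq:H1} and \eqref{eq:H2}. So the sequence is tame, which contradicts Prop.~\ref{prop:main}. We conclude with \eqref{eq:before}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:mc}}\label{sec:proofmc}

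\paragraph{The instance.} Take the $2m$ vectors $q_i,q_i'$ of Lemma~\ref{lem:bilinear}. Add $d$ vectors to obtain a list $g_1,\dots,g_{n_0}$ with $\sum_kg_kg_k^\top=\beta I$ and $1\le\beta\le P$. Let $Q_0$ have rows $g_k^\top/\sqrt\beta$. Set
\[
R=\mu^{-5},\qquad n=n_0R,\qquad Q=Q_0\otimes\mathbf 1_R/\sqrt R,\qquad W^*=\beta QX^*Q^\top .
\]
Thus $Q$ has orthonormal columns, and each $g_k$ corresponds to a group of $R$ equal rows. Let $L_R$ be the Laplacian of the path on $R$ vertices, whose nonzero eigenvalues lie in $[4/R^2,4]$. Define
\[
S=\tfrac15\big[(I-Q_0Q_0^\top)\otimes I_R+I_{n_0}\otimes L_R\big].
\]
The kernel of $S$ is the range of $Q$, and its other eigenvalues lie in $[1/(5R^2),1]$.

Let $\cO$ consist of the support of $I-S$ and of the $m$ blocks $(\text{group of }q_i)\times(\text{group of }q_i')$. The labels are the entries of $W^*+\lambda(I-S)$. Write $\mathcal P_\cO$ for the restriction to $\cO$, and let
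\[
\tilde f(X)=\tfrac12\|\mathcal P_\cO(\beta QXQ^\top-W^*)\|_F^2 .
\]
Each entry here has the form $g_k^\top(X-X^*)g_l/R$, so the $m$ blocks contribute exactly $f$. There are at most $n_0(n_0+2)R$ other entries. Hence $\tilde f-f$ is a quadratic form in $X-X^*$ of norm at most $P/R$, and
\begin{equation}\label{eq:close}
\|\nabla\tilde f-\nabla\phi\|_F\le\mu^4P\qquad\text{on }\Omega .
\end{equation}
Below, $P'$ denotes a quantity bounded by an absolute power of $1/\mu$ that does not depend on $\lambda$. We take for $\lambda$ a sufficiently large absolute power of $1/\mu$.

Stack $W_1$ and $W_2^\top$ into $Z\in\R^{2n\times h}$, and let $\Delta=\mathcal P_\cO(W_1W_2-W^*)$. Up to an additive constant,
\[
J=\tfrac12\|\Delta\|_F^2+\tfrac12\ip Z{\cC Z},\qquad
\cC=\lambda\begin{pmatrix}I&S-I\\S-I&I\end{pmatrix}.
\]
The kernel of $\cC$ is the range of $\bar Q=\frac1{\sqrt2}\binom QQ$. Its other eigenvalues lie in $[\lambda',2\lambda]$, where $\lambda'=\lambda/(5R^2)$. Let $Z_1=\bar Q^\top Z$, and let $Z_2$ be the component of $Z$ in the orthogonal complement of this kernel. Set $X=Z_1Z_1^\top/(2\beta)$. When $Z_2=0$, we have $W_1W_2=\beta QXQ^\top$. Since $\tilde f\ge f$, both terms of $J$ vanish exactly when $Z_2=0$ and $X=X^*$. So every global minimizer has product $W^*$.

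\paragraph{Initialization.} The entries of $Z_1$ and $Z_2$ are independent $\mathcal N(0,\sigma^2/h)$. By \eqref{eq:gauss} with $\gamma=K^{-8}$ and Markov's inequality, with probability at least $1-1/K$ we have at $t=0$
\[
\|Z_1\|_F^2\le K/2,\qquad\sigma_{\min}(Z_1)\ge\sigma K^{-4},\qquad\|Z_2\|_F^2\le8nK\sigma^2 .
\]
We work on this event. For $C$ large, it gives $\tr X_0\le K/4$ and $\lambda_d(X_0)\ge2e^{-K}$.

\paragraph{The complement contracts.} Gradient descent reads
\[
Z^+=(I-\eta\cC-\eta\cG)Z,\qquad\cG=\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix}.
\]
Write $\cG_{11},\cG_{12},\cG_{21},\cG_{22}$ and $\cC_{22}$ for the blocks in the splitting $(Z_1,Z_2)$. We maintain a decomposition $Z_2=\Gamma Z_1+\Theta$, starting from $\Gamma=0$. With
\[
L_1=I-\eta\cG_{11}-\eta\cG_{12}\Gamma,\qquad L_2=I-\eta\cC_{22}-\eta\cG_{22},
\]
direct substitution shows that we can take
\begin{equation}\label{eq:riccati}
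Z_1^+=L_1Z_1-\eta\cG_{12}\Theta,\qquad
\Gamma^+=(L_2\Gamma-\eta\cG_{21})L_1^{-1},\qquad
\Theta^+=(L_2+\eta\Gamma^+\cG_{12})\Theta .
\end{equation}
Let $\varrho=\|\Theta\|_F/\sigma_{\min}(Z_1)$, whose initial value satisfies $\varrho_0\le P'$. There is a bound $b_0\le P'$ such that $\|\cG\|\le b_0$ whenever $X\in\Omega$, $\|\Gamma\|\le1$ and $\varrho\le\varrho_0$. In that case, since $\eta\le1/(2\lambda)$, we have $\|L_2\|\le1-\eta\lambda'+\eta b_0$ and $\|L_1-I\|\le2\eta b_0$. Take $\lambda'\ge10b_0(1+\varrho_0)$. If $\|\Gamma\|\le2b_0/\lambda'$, then
\[
\|\Gamma^+\|\le\frac{(1-\eta\lambda'+\eta b_0)\|\Gamma\|+\eta b_0}{1-2\eta b_0}\le\frac{2b_0}{\lambda'},\qquad
\varrho^+\le\frac{1-\eta\lambda'+2\eta b_0}{1-\eta b_0(2+\varrho_0)}\,\varrho\le\Big(1-\frac{\eta\lambda'}2\Big)\varrho .
\]
By induction, these bounds hold as long as $X_t\in\Omega$.

Each step multiplies the singular values of $Z_1$ by factors within $\eta P'$ of one. Hence $\varrho\le1/\lambda$ at some index $t_1$ with $\eta t_1\le P'\log\lambda/\lambda$, and until then the eigenvalues of $X_t$ change by a factor of at most two. In particular, $X_t$ is $0$-admissible and lies in $\Omega$ for all $t\le t_1$.

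\paragraph{Reduction to the tied dynamics.} Let $t\ge t_1$, and assume that the iterates have not left $\Omega$. Then $\|Z_2\|_F\le P'/\lambda$, so $\|\beta\cG_{11}-\nabla\tilde f(X_t)\|_F\le P'/\lambda$. With \eqref{eq:close}, this gives
\[
\Big\|L_1-I+\frac\eta\beta G_t\Big\|_F\le\eta\mu^4P .
\]
It remains to absorb the additive term in \eqref{eq:riccati}. We use the inequality of \citet{araki}: for matrices $Z,Z'$ of the same size,
\[
\|(ZZ^\top)^{1/2}-(Z'Z'^\top)^{1/2}\|_F\le\sqrt2\,\|Z-Z'\|_F .
\]
Let $\tilde X=L_1X_tL_1^\top$ and $L_0=X_{t+1}^{1/2}\tilde X^{-1/2}$. Applying the inequality to $Z_1^+$ and $L_1Z_1$ gives
\[
\|L_0-I\|_F\le\frac{\sqrt2\,\eta b_0\|\Theta\|_F}{\sigma_{\min}(L_1Z_1)}\le\frac{\eta P'}\lambda .
\]
Since $X_{t+1}=(L_0L_1)X_t(L_0L_1)^\top$, the sequence $(X_t)_{t\ge t_1}$ satisfies \eqref{eq:general} with step size $\eta/\beta$ and $\|E_t\|_F\le\mu^3$. By Lemma~\ref{lem:tame} and Prop.~\ref{prop:main}, the bound \eqref{eq:before} holds for all $t\le K^d/\eta$.

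Finally, let $u$ and $u'$ be the last rows of $Q^\top W_1$ and $Q^\top W_2^\top$. Then
\[
(Q^\top W_1W_2Q)_{dd}=\ip u{u'}\le\tfrac14\|u+u'\|^2=\beta w_t .
\]
Therefore $\|W_1W_2-W^*\|_F\ge\beta(X^*_{dd}-w_t)\ge\frac\beta2\|X^*\|_F=\frac12\|W^*\|_F$. \qed

\end{document}
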